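# Networked estimation beyond the two-norm tracking capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khan and Jadbabaie showed that their single time-scale estimator, which has constant scalar weights and constant local gains, tracks every linear system whose two-norm is below a number $C$, the Network Tracking Capacity. We ask how much further the same estimator can go. The answer involves a graph distance $d$ between complementary observations. On every connected, one-step observable network of $N$ agents with $d\ge1$, some system of norm $(2N)^{1/(2d)}$ cannot be tracked with reversible weights, whatever the gains. On a tree this covers all stochastic weights. For two-dimensional states, reversible weights track every system of norm below $1+1/(2d+1)$, whereas $C=1+O(d^{-2})$.

Both bounds have the right order on suitable trees, and one directed cycle of non-reversible weights can make the true capacity infinite. On a line whose two ends each observe one of two coordinates, the true capacity is $1+\Theta(1/N)$. There, for $A=aI$ with $1\le a\le1+1/(800N)$, the logarithm of the best mean squared error is $\Theta\big(\frac{a-1}{C-1}+\ln N\big)$.

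## I. Introduction

In *single time-scale estimation*, agents exchange information once per step of the system they track. Khan and Jadbabaie [1] proposed such an estimator and defined its *Network Tracking Capacity* (NTC) as the largest instability that it can follow. Their formula for the NTC, $C$, comes from replacing a spectral radius by a two-norm. It is proved to be achievable, and the authors note that the replacement can be conservative. Their spectral radius design is a non-convex search that may fail. This leaves open how much the formula loses, and when a stable design fails to exist.

We study both questions through the *separation* $d$ of a network, which measures how far apart its complementary observations lie. *Firstly*, we bound the true capacity. With reversible weights, a class that includes all symmetric, Metropolis and equal-neighbor weights, it is at most $(2N)^{1/(2d)}$. For two-dimensional states it is at least $1+1/(2d+1)$, which improves on $C-1$ by at least a factor of order $d$. Examples show that the order of neither bound can be improved in general, and that reversibility cannot be dropped.

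*Secondly*, we find the price of exceeding $C$. On a line with one scalar sensor at each end, and for $A=aI$, the best mean squared error (MSE) grows exponentially in $(a-1)/(C-1)$. Thus $C$ is not the stability threshold there, but it sets the scale on which the error deteriorates.

Later work has mostly changed the estimator. Das and Moura [2] give a two-norm capacity for a different filter. Augmented states [3], [4], or weights that depend on the mode [5], remove the restriction on instability. For consensus-based estimators, [6], [7] study observability and detectability of the networked system. These are necessary conditions, but they do not account for the block-diagonal structure of the gain. Fattore et al. [8] give exact solvability conditions for two designs with prescribed coupling structure. Zhao et al. [9] give a matrix inequality design and leave its necessary conditions to future work. We know of no earlier upper bound on the capacity of the estimator in [1] that holds over all gains and all reversible weights.

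Several of our tools are classical. Passing information between controllers through the plant goes back to Corfmat and Morse [10], and the delay polynomial in Theorem 2 is analyzed in [11]. The Gauss–Lucas theorem is used for stability bounds in [12]. The decay estimate in Lemma 5 follows the method of [13].

Sections II and III give the model and the problem. Section IV proves the converse, and Section V gives the new design. Section VI treats the line, Section VII the MSE, and Section VIII two extremal examples. Section IX concludes.

## II. Preliminaries

*System model*: The state $x_k\in\mathbb R^n$, $n\ge2$, and the observation of agent $i$ satisfy
$$x_{k+1}=Ax_k+v_k,\qquad y^i_k=H_ix_k+r^i_k .$$
All noise vectors are independent, with zero mean and identity covariance. We allow $H_i=0$. We assume *one-step observability*, meaning that $\sum_iH_i^TH_i$ is invertible. We write $\|\cdot\|$ for the two-norm, $\rho$ for the spectral radius, and $E_{ii}$ for the $N\times N$ matrix with a single $1$ in position $(i,i)$.

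*Network connectivity*: The graph is undirected and connected, with $N$ agents. The set $\mathcal N_i$ consists of $i$ and its neighbors. A weight matrix $W$ is stochastic, with $w_{ij}=0$ for $j\notin\mathcal N_i$. It is *reversible* if $\pi_iw_{ij}=\pi_jw_{ji}$ for some positive vector $\pi$. Conjugation by $\operatorname{diag}(\sqrt{\pi_i})$ then makes $W$ symmetric and leaves diagonal matrices unchanged.

Weights that use only the edges of a spanning tree, and self-loops, are reversible when they are positive in both directions on every tree edge. All other weights on that tree are limits of these. Stability is an open condition, and the MSE is continuous on stable designs. We may therefore treat all weights on a spanning tree as reversible.

*Polynomials*: By the Gauss–Lucas theorem, the roots of $f'$ lie in the convex hull of the roots of $f$. By Chebyshev's inequality [14], if $\deg f\le k$ and $J\subset J'$ are intervals, then
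$$\max_{J'}|f|\le\big(4|J'|/|J|\big)^k\max_J|f|. \tag{1}$$

## III. Problem formulation: The true tracking capacity

The estimator of [1] is
$$\widehat x^i_{k+1}=A\Big(\sum_{j\in\mathcal N_i}w_{ij}\widehat x^j_k+B_i\sum_{j\in\mathcal N_i}H_j^T\big(y^j_k-H_j\widehat x^i_k\big)\Big),$$
with arbitrary gains $B_i\in\mathbb R^{n\times n}$. Let $D_i=\sum_{j\in\mathcal N_i}H_j^TH_j$, $D_H=\operatorname{blockdiag}\{D_i\}$ and $B=\operatorname{blockdiag}\{B_i\}$. The stacked error has transition matrix
$$P=(I_N\otimes A)(W\otimes I_n-BD_H).$$
It is driven by white noise whose covariance $\Sigma$ has diagonal blocks $I_n+AB_iD_iB_i^TA^T$. A design $(W,B)$ is *stable* if $\rho(P)<1$. Its steady-state MSE, summed over the agents, is
$$M=\sum_{k\ge0}\operatorname{tr}\big(P^k\Sigma(P^T)^k\big).$$
The two-norm capacity of [1] is $C=1/\min_{W,B}\|W\otimes I_n-BD_H\|$.

**Definition 1.** The *true capacity* $C^\star$ is the supremum of the numbers $a$ such that every $A$ with $\|A\|\le a$ has a stable design. The design may depend on $A$. Restricting to reversible weights defines $C^\star_{\rm rev}$.

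Theorem 1 of [1] gives $C\le C^\star$. On a tree, $C^\star=C^\star_{\rm rev}$.

**Definition 2.** For a two-dimensional subspace of $\mathbb R^n$, take the least graph distance between agents $i,j$ for which $D_i+D_j$ is positive definite on that subspace. The *separation* $d$ is the maximum of this distance over all such subspaces.

One-step observability makes $d$ finite. We assume $d\ge1$ throughout, and proceed as follows.

1. Converse (Section IV): $C^\star_{\rm rev}\le(2N)^{1/(2d)}$, and $C\le\sec(\pi/d)$ for $d\ge3$.
2. Design (Section V): $C^\star_{\rm rev}\ge1+1/(2d+1)$ for $n=2$.
3. The line (Section VI): the orders of $C-1$ and $C^\star-1$.
4. Performance (Section VII): a general lower bound on $M$ for reversible weights, and matching bounds on the line.

### A. Special cases

*1) The line.* Take the path $1,\dots,N$ with $N\ge6$ and $n=2$. Let $H_1=[1\ \ 0]$, $H_N=[0\ \ 1]$, and $H_i=0$ otherwise. Since neighbors share observations, $d=N-3$.

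*2) The ring of [1].* Here $n=N$ and agent $i$ observes coordinate $i$. Two antipodal coordinates show that $d\ge\lfloor N/2\rfloor-2$. Theorem 1 below gives $C=1+O(N^{-2})$ and $C^\star_{\rm rev}\le1+O(N^{-1}\ln N)$.

## IV. A converse for the tracking capacity

Let the columns of $U\in\mathbb R^{n\times2}$ be an orthonormal basis of a subspace attaining $d$, with $U=I$ if $n=2$. Since $d\ge1$, each $U^TD_iU$ has rank at most one. Call agent $i$ *active* if the rank is one, and let $h_i=(\cos\phi_i,\sin\phi_i)^T$, $0\le\phi_i<\pi$, span the range. For active agents,
$$h_i\ne h_j\quad\Longrightarrow\quad\operatorname{dist}(i,j)\ge d. \tag{2}$$

Our test system is $A=aUU^T$. It has norm $a$, equals $aI$ when $n=2$, and is singular when $n>2$.

The matrices $D_iU$ and $U^TD_iU$ have the same kernel. Hence $U^TB_iD_iU=u_ih_i^T$ for some $u_i\in\mathbb R^2$ if $i$ is active, and this block vanishes otherwise. Exchanging the order of two factors preserves nonzero eigenvalues, so
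$$\rho(P)=a\rho(Z),\qquad Z=W\otimes I_2-\operatorname{blockdiag}\{u_ih_i^T\}.$$
Let $\Delta$ be diagonal, with entries $\delta_i=h_i^Tu_i$ at active agents and $0$ elsewhere. Define
$$\chi(z)=\det(zI-Z),\qquad F(z)=\det(zI-W)\det(zI-W+\Delta),\qquad S=\chi-F .$$
For reversible $W$, all roots of $F$ are real and $F(1)=0$. We then write $\lambda\ge1$ for the largest modulus of a root of $F$.

The polynomial $F$ describes a network in which all sensors face the same direction, so that one coordinate is unobserved. The next lemma shows that traces of low powers cannot distinguish that network from ours.

**Lemma 1.** For $1\le m\le2d+1$,
$$\operatorname{tr}Z^m=\operatorname{tr}W^m+\operatorname{tr}(W-\Delta)^m .$$
Consequently $\deg S\le2N-2d-2$.

*Proof.* Expand $\operatorname{tr}Z^m$ over closed sequences of $m$ steps. Each step is either a move $i\to j$, with factor $w_{ij}I_2$, or a correction at an active agent $i$, with factor $-u_ih_i^T$. Sequences without corrections contribute $2\operatorname{tr}W^m$.

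By (2), a sequence whose corrections involve two different vectors $h_i$ has at least $2d$ moves, and so at least $2d+2$ steps. Thus all corrections in a sequence have the same $h_i$, and the trace of their product is $\prod(-\delta_i)$. The sequences with corrections therefore contribute $\operatorname{tr}(W-\Delta)^m-\operatorname{tr}W^m$.

The degree bound follows from Newton's identities. ∎

**Theorem 1.** We have $C^\star_{\rm rev}\le(2N)^{1/(2d)}$. If $d\ge3$, then also $C\le\sec(\pi/d)$.

*Proof.* For reversible $W$, Lemma 1 gives
$$2N\rho(Z)^{2d}\ge\operatorname{tr}Z^{2d}\ge\lambda^{2d}\ge1 .$$
A stable design for the test system therefore requires $a^{2d}<2N$.

For the second claim, (2) shows that $i\mapsto\phi_i$ is $(\pi/d)$-Lipschitz on the active agents. Extend it to all agents, with the same constant, by
$$\phi_i=\min_{j\text{ active}}\big(\phi_j+\tfrac\pi d\operatorname{dist}(i,j)\big).$$
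Let $\xi$ have blocks $U(-\sin\phi_i,\cos\phi_i)^T$. Then $D_H\xi=0$ and $\|\xi\|^2=N$. For every design,
$$\xi^T(W\otimes I_n-BD_H)\xi=\sum_{i,j}w_{ij}\cos(\phi_i-\phi_j)\ge N\cos(\pi/d).\qquad∎$$

The theorem places no limit on the number of sensors or on the size of the gains.

## V. Estimator design beyond the two-norm

In this section $n=2$, so the vectors $u_i$ at active agents can be chosen freely. We first reduce to diagonal systems.

**Lemma 2.** Let $o,j$ be active agents with $h_o\ne h_j$. For each $A$, either there is a stable design with weights on a spanning tree, or $A$ becomes $\operatorname{diag}(a_1,a_2)$ in the coordinates $(h_o^Tx,h_j^Tx)$, with $0<|a_1|,|a_2|\le\|A\|$.

*Proof.* Suppose $h_o^\perp$ contains no eigenvector of $A$ with nonzero eigenvalue. Then zero is the only possible unobservable eigenvalue of $(A,h_o^TA)$. Hence $A-u_oh_o^TA$ is nilpotent for some $u_o$, and so is $A(I-u_oh_o^T)$. Put $w_{oo}=1$, and let every other agent copy its parent in a spanning tree rooted at $o$, with zero gain. Then $P$ is nilpotent.

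The same argument applies to $j$. In the remaining case, both $h_o^\perp$ and $h_j^\perp$ are eigenlines with nonzero eigenvalues. ∎

For diagonal systems, we spread the estimate of $o$ outward and keep a small weight in the reverse direction. A distant agent writes its innovation, greatly amplified, into the coordinate that $o$ observes. That coordinate then serves as a return channel.

To make this precise, give each agent $i$ a parent in $\mathcal N_i$. Suppose that $o$ lies on a cycle of the parent map of length $L$, where $L=1$ means that $o$ is its own parent. Suppose also that from each agent $j$ off the cycle, the parent map enters the cycle at $o$, after $l_j$ steps. The *children* of an agent are the off-cycle agents whose parent it is. In $W_\varepsilon$, each agent gives weight $\varepsilon$ to each child and the remaining weight to its parent.

**Lemma 3.** Let $\mathcal T$ be a set of active off-cycle agents with a common vector $h_j\ne h_o$, and let $A$ be diagonal as in Lemma 2. For $j\in\mathcal T$, let $c_j,\beta_j$ be real, with $\beta_j=0$ if $j$ has children. Let $\psi(t)=1-(a_1t)^L$; if $L=1$, we may instead take $\psi=1$. If
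$$\psi(t)\big(1-(a_2t)^L\big)\prod_{j\in\mathcal T}(1-\beta_jt)+\sum_{j\in\mathcal T}c_jt^{2l_j+2}\prod_{i\in\mathcal T\setminus\{j\}}(1-\beta_it) \tag{3}$$
has no zero in $|t|\le1$, then some design with weights $W_\varepsilon$ is stable.

*Proof.* Use the coordinates of Lemma 2 and order the errors by coordinate. Since $A$ is invertible, the gains can be chosen so that
$$P=\begin{bmatrix}a_1(W_\varepsilon-\delta E_{oo})&\sum_j\gamma_jE_{jj}\\ E_{oo}&a_2W_\varepsilon+\sum_j\beta_jE_{jj}\end{bmatrix},\qquad\gamma_j=-c_j(\varepsilon a_1a_2)^{-l_j}.$$
Here $\delta=1$ for the option $\psi=1$, and $\delta=0$ otherwise. Let $X_1,X_2$ be the diagonal blocks of $I-tP$. For small $|t|$, a Schur complement gives
$$\det(I-tP)=\det X_1\det X_2\Big(1-t^2\sum_j\gamma_j(X_1^{-1})_{oj}(X_2^{-1})_{jo}\Big). \tag{4}$$

As $\varepsilon\to0$, we have $\det X_1\to\psi$ and $\det X_2\to(1-(a_2t)^L)\prod_j(1-\beta_jt)$. Expand the inverses over walks. A walk from $o$ to $j$ uses at least $l_j$ edges of weight $\varepsilon$. If it uses exactly $l_j$, it goes around the cycle some number of times and then descends directly to $j$. A walk from $j$ with no such edge waits at $j$ and then follows parents. Thus
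$$\varepsilon^{-l_j}(X_1^{-1})_{oj}\to\frac{(a_1t)^{l_j}}{\psi(t)},\qquad (X_2^{-1})_{jo}\to\frac{(a_2t)^{l_j}}{(1-\beta_jt)(1-(a_2t)^L)} .$$
So (4) converges to (3) for small $|t|$. The degrees are bounded, so the coefficients converge. For small $\varepsilon$, therefore, $\det(I-tP)$ has no zero in $|t|\le1$. ∎

**Theorem 2.** If $n=2$, then $C^\star_{\rm rev}\ge1+\dfrac1{2d+1}$.

*Proof.* Put $m=2d+1$ and let $\|A\|<1+1/m$. Choose active agents $o,j$ at distance $d$ with $h_o\ne h_j$. By Lemma 2 we may assume that $A$ is diagonal.

Use a shortest-path tree rooted at $o$, with $L=1$, $\psi=1$, $\mathcal T=\{j\}$ and $\beta_j=0$. Then (3) is $1-a_2t+c_jt^{m+1}$. Pick $r\in(\frac m{m+1},1)$ with $r|a_2|<1$, and set $c_j=a_2^{m+1}r^m(1-r)$. The zeros are $t=1/(a_2w)$, where
$$w^m(w-1)+r^m(1-r)=0 .$$
On $|w|=\frac m{m+1}$ we have $|w^m(w-1)|\ge\max_{0\le x\le1}x^m(1-x)>r^m(1-r)$. By Rouché's theorem, $m$ roots lie inside this circle. The last root is $r$. Hence all zeros satisfy $|t|>1$, and Lemma 3 applies. ∎

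For two-dimensional states, Theorems 1 and 2 determine $\ln C^\star_{\rm rev}$ from $d$ alone, within a factor $O(\ln N)$.

## VI. The line network

On the line, Lemma 1 gives $\deg S\le4$, which lets us remove the logarithm.

Consider a stable design for $A=aI$, $a>1$, with $W$ reversible. Replace each $f\in\{\chi,F,S\}$ by $\lambda^{-2N}f(\pm\lambda z)$, choosing the sign so that $F(1)=0$. After this *normalization*, $F$ has roots
$$1=x_1\ge x_2\ge\dots\ge x_{2N}\ge-1,$$
and all roots of $\chi$ lie in $|z|<\sigma$, where $\sigma=1/(a\lambda)<1$.

**Lemma 4.** We have $x_6<\sigma$ and $\displaystyle\sum_{j\ge6}\frac1{\sigma-x_j}<\frac5{1-\sigma}$.

*Proof.* Since $F^{(5)}=\chi^{(5)}$, the Gauss–Lucas theorem gives $F^{(5)}>0$ on $[\sigma,\infty)$. Write $F=(z-1)G$, so that
$$F^{(5)}=(z-1)G^{(5)}+5G^{(4)} .$$
Let $y_1\ge\dots\ge y_{2N-5}$ be the roots of $G^{(4)}$. By Rolle's theorem, $x_{j+5}\le y_j\le1$. Since $G^{(5)}(y_1)\ge0$, we have $F^{(5)}(y_1)\le0$, and hence $x_6\le y_1<\sigma$. Dividing $F^{(5)}(\sigma)>0$ by $G^{(4)}(\sigma)>0$ gives
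$$5>(1-\sigma)\sum_j\frac1{\sigma-y_j}\ge(1-\sigma)\sum_{j\ge6}\frac1{\sigma-x_j}.\qquad∎$$

**Theorem 3.** On the line,
$$\sec\frac\pi{2N}\le C\le\sec\frac\pi{2N-6},\qquad 1+\frac1{2N-5}\le C^\star\le1+\frac5{N-5}.$$

*Proof.* Lemma 4 gives $(2N-5)/(1+\sigma)<5/(1-\sigma)$, that is,
$$1-\sigma<5/N. \tag{5}$$
Since $a\le1/\sigma$, the upper bound on $C^\star$ follows. The lower bound is Theorem 2.

The active angles are $0$ and $\pi/2$, so the proof of Theorem 1 works with Lipschitz constant $\pi/(2d)$. This gives the upper bound on $C$.

For the lower bound, take $w_{i,i\pm1}=w_{11}=w_{NN}=\frac12$ and $B_1=B_N=I$, with all other gains zero. Then $Z$ splits into $W-E_{11}$ and its mirror image. The symmetric matrix $W-E_{11}$ has eigenvectors $(\sin((i-\frac12)\vartheta))_i$ and eigenvalues $\cos\vartheta$, for $\vartheta=(2j-1)\pi/(2N)$, $1\le j\le N$. So $\|Z\|=\cos(\pi/(2N))$. ∎

Thus $C-1\sim\pi^2/(8N^2)$, while $C^\star-1$ has the order of its square root.

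The theorem also bears on the spectral radius design of [1], which assumes that $(W\otimes A,D_H)$ is observable. On the line, this holds for $A=aI$ whenever all edge weights are positive, because no eigenvector of $W$ vanishes at an endpoint. Yet for $a\ge N/(N-5)$ no stable design exists.

## VII. Performance

We return to a general network and the test system $A=aUU^T$, with $a\ge1$. Let $\kappa=\max_i\|u_i\|$. Since $M\ge\operatorname{tr}\Sigma$ and $\|u_i\|\le\|U^TB_iD_i^{1/2}\|\,\|D_i^{1/2}\|$, we have
$$M\ge2N,\qquad M\ge\kappa^2/\|D_H\|. \tag{6}$$
It therefore suffices to show that stability needs large gains. The following is a quantitative version of Lemma 1.

**Lemma 5.** Let $W$ be reversible and $0<\eta\le1$. Suppose that
$$\omega:=80N^2\kappa\,\eta^{-4}e^{-\eta d}\le1 .$$
Then $\chi=Fe^g$ on the region $\{\lambda\cosh\zeta:\operatorname{Re}\zeta\ge\eta\}$, the closed exterior of an ellipse, where $g$ is analytic and $|g|\le\omega$.

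*Proof.* We may assume $W$ symmetric. Let $z=\lambda\cosh\zeta$ lie in the region. Let $R$ and $R'$ be the principal submatrices of $(zI-W)^{-1}$ and $(zI-W+\Delta)^{-1}$ on the active agents, and restrict $\Delta$ in the same way. Sylvester's determinant identity gives
$$\chi=\det(zI-W)^2\det(I+R\Delta+Y),\qquad F=\det(zI-W)^2\det(I+R\Delta),$$
where $Y_{ij}=R_{ij}(h_i-h_j)^Tu_j$. By the resolvent identity, $(I+R\Delta)^{-1}=I-R'\Delta$. Hence $\chi/F=\det(I+X)$ with $X=(I-R'\Delta)Y$.

The distance from $z$ to $[-\lambda,\lambda]$ is at least $\lambda(\cosh\eta-1)\ge\lambda\eta^2/2$, and $\|\Delta\|\le2\lambda$. So $\|I-R'\Delta\|\le5\eta^{-2}$.

Next, in terms of the Chebyshev polynomials $T_k$,
$$(zI-W)^{-1}=\frac1{\lambda\sinh\zeta}\Big(I+2\sum_{k\ge1}e^{-k\zeta}T_k(W/\lambda)\Big).$$
Here $\|T_k(W/\lambda)\|\le1$, and its $(i,j)$ entry vanishes for $k<\operatorname{dist}(i,j)$. By (2), $h_i\ne h_j$ therefore implies $|R_{ij}|\le4\eta^{-2}e^{-\eta d}$. It follows that $\|Y\|\le8N\kappa\eta^{-2}e^{-\eta d}$, and $\|X\|\le\omega/(2N)$.

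Take $g=\operatorname{tr}\log(I+X)$. Then $|g|\le2N\|X\|\le\omega$. ∎

**Theorem 4.** Suppose $\tau:=d^2\ln a/(2\ln(4N))\ge1$. Every stable design for $A=aUU^T$ with reversible weights satisfies
$$M\ge\frac{e^{\tau}}{160^2N^{16}\|D_H\|}.$$

*Proof.* Let $m$ be the least even integer with $m\ge\ln(4N)/\ln a$. Stability forces $a^{2d}<2N$, so $2d<m\le2\ln(4N)/\ln a$. In particular $d^2/m\ge\tau\ge1$. Put $\eta=d/m$.

We have $|\operatorname{tr}Z^m|\le2Na^{-m}\le\frac12$, while the $m$th powers of the roots of $F$ sum to at least $\lambda^m$. The two power sums thus differ by at least $\lambda^m/2$.

If $\omega\le1$, then by Lemma 5 and the argument principle the modulus of this difference is
$$\Big|\frac1{2\pi}\oint z^mg'\,dz\Big|=\Big|\frac m{2\pi}\oint z^{m-1}g\,dz\Big|\le m\omega(\lambda\cosh\eta)^m\le m\omega\lambda^me^{m\eta^2/2},$$
where we integrate over the ellipse. So $\omega\ge e^{-m\eta^2/2}/(2m)$, and this is also true if $\omega>1$. Using $m\le d^2$ and $\eta\ge1/d$, we get
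$$\kappa\ge\frac{\eta^4e^{d^2/(2m)}}{160N^2m}\ge\frac{e^{\tau/2}}{160N^8}.$$
Now apply (6). ∎

For reversible weights and bounded $\|D_H\|$, an MSE polynomial in $N$ therefore forces $\ln a=O(d^{-2}\ln^2N)$ for this system. Up to the logarithms, this is the bound on $\ln C$ in Theorem 1.

### A. Performance on the line

Let $M^\star(a)$ be the infimum of $M$ over all stable designs on the line for $A=aI$, or $\infty$ if there are none.

**Theorem 5.** There are absolute constants $K_1,K_2>0$ such that
$$K_1\big(N^2(a-1)+\ln N\big)\le\ln M^\star(a)\le K_2\big(N^2(a-1)+\ln N\big).$$
The lower bound holds for all $a\ge1$. The upper bound holds for $1\le a\le1+1/(800N)$.

*Proof of the lower bound.* The case $a=1$ follows from (6). For $a>1$, use the normalization of Section VI and put $\theta=1-\sigma$. By (5), $a<6$, so $\theta\ge(a-1)/6$. Also $d\ge N/2$. Since $M\ge2N$ and $M\ge\kappa^2$, it suffices to prove
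$$\kappa\ge2^{-31}N^{-6}e^{d^2\theta/160}\qquad\text{whenever }d^2\theta\ge6400. \tag{7}$$

Put $\eta=d\theta/80$, which lies in $[1/N,1]$, and $\mu=4\eta^2/\theta\ge4$. Let $J=[\sigma,1]$ and $J'=[\sigma,\sigma+\mu\theta]$, and let $s=\max_J|S|$. The function $|\chi|$ increases on $J$, and $\chi(1)=S(1)\ne0$. So $s>0$ and $|F|\le2s$ on $J$.

Write $F=F_1F_2$, with $F_2=\prod_{j\ge6}(z-x_j)$. By Lemma 4, $F_2(\sigma)\le F_2\le e^{5\mu}F_2(\sigma)$ on $J'$. Applying (1) to the quintic $F_1$ gives
$$\max_{J'}|F|\le2s(4\mu)^5e^{5\mu}.$$

Every point of the right half of $J'$ is at least $1+\eta^2\ge\cosh\eta$. If $\omega\le1$, Lemma 5 gives $|S|\le2\omega|F|$ there. Applying (1) to $S$, which has degree at most four, yields
$$s\le8^4\cdot2\omega\cdot2s(4\mu)^5e^{5\mu}\le2^{24}\omega\,s\,e^{10\mu}.$$
In all cases, then, $\omega\ge2^{-24}e^{-10\mu}$. Since $\eta d-10\mu=d^2\theta/160$, this proves (7).

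*Proof of the upper bound.* We use the return channel of Section V with a mild bias. Put
$$b=\max\{1/N,\,400N(a-1)\}\le\tfrac12,\qquad p=\tfrac{1+b}4,\qquad q=\tfrac{1-b}4,\qquad\varepsilon=\tfrac b{100N}.$$
Let $w_{i,i-1}=p$ and $w_{i,i+1}=q$, with the remaining weight on the diagonal. Take $u_1=(p,1)^T$ and $u_N=(-\gamma,0)^T$, and set all other gains to zero. With $W_1=W-pE_{11}$, the computation in (4) gives
$$\chi=(z-1)G+\gamma(pq)^{N-1},\qquad\text{where }(z-1)G=\det(zI-W)\det(zI-W_1).$$

*Roots of $G$.* Put $\nu_j=\frac12+2\sqrt{pq}\cos(j\pi/N)$. The eigenvalues of $W$ are $1,\nu_1,\dots,\nu_{N-1}$ [15, XVI.3]. After symmetrization, Gershgorin's theorem places those of $W_1$ in $[0,\nu_0]$. By monotonicity of eigenvalues, the $(j+1)$th largest is at most $\nu_j$.

Now $1-\nu_j\ge(b^2+j^2/N^2)/4$ and $2\varepsilon\le b^2/50$. For real $x\ge1-2\varepsilon$ it follows that
$$\frac{G'(x)}{G(x)}\le10\sum_{j\ge0}\frac1{b^2+j^2/N^2}\le10\Big(\frac1{b^2}+\frac{\pi N}{2b}\Big)\le\frac{26N}b .$$
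Hence $G(1-\varepsilon)\le\frac32G(1-2\varepsilon)$.

*Stability.* Choose $\gamma$ so that $\gamma(pq)^{N-1}=\varepsilon G(1-\varepsilon)$. Then $\chi(1-\varepsilon)=0$. On $|z|=1-2\varepsilon$,
$$|(z-1)G(z)|\ge2\varepsilon G(1-2\varepsilon)\ge\tfrac43\gamma(pq)^{N-1}.$$
By Rouché's theorem, the other $2N-1$ roots of $\chi$ lie inside this circle.

The function $\chi/((z-1+\varepsilon)G)$ has no zeros or poles on or outside the circle, including at infinity. Its modulus is at least $\frac14$ on the circle, and hence also outside. Therefore
$$\Big|\frac{\chi(z)}{(z-1)G(z)}\Big|\ge\frac\varepsilon{16}\qquad\text{on }|z|=1-\varepsilon/2. \tag{8}$$

*Size of the error.* Call a quantity *moderate* if it is at most $(Ne^{bN})^K$ for an absolute constant $K$. Both $1/\varepsilon$ and $(p/q)^N\le e^{3bN}$ are moderate.

By the matrix-tree theorem, deleting row and column $i$ of $I-W$ leaves determinant $q^{i-1}p^{N-i}$. So $\det(I-W_1)=p^N$, and
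$$G(1)=p^N\sum_iq^{i-1}p^{N-i}\le Np^{2N-1}.$$
Thus $\gamma\le N(p/q)^N$ is moderate, and so is $\operatorname{tr}\Sigma$.

On $|z|=1-\varepsilon/2$, symmetrization bounds the resolvents of $W$ and $W_1$ by $2(p/q)^{N/2}/\varepsilon$. The matrix $Z$ is a rank-two perturbation of $W_1\oplus W$. In the Woodbury formula, the $2\times2$ matrix to be inverted has moderate entries, and its determinant is the ratio in (8). So $\|(zI-Z)^{-1}\|$ is moderate on this circle.

By Cauchy's formula, $\sup_k\|Z^k\|(1-\varepsilon/2)^{-k}$ is moderate. Since $a\le1+\varepsilon/4$, the series for $M$ is moderate. Finally, $bN\le1+400N^2(a-1)$. ∎

By Theorem 3, $N^2(a-1)$ is within constant factors of $(a-1)/(C-1)$.

## VIII. Illustration

The line shows that Theorem 2 has the right order. We now give two examples for Theorem 1, both with $n=2$. In each, Lemma 2 lets us assume $A=\operatorname{diag}(a_1,a_2)$.

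### A. Trees that attain the converse

Take a line of $d+3$ agents with the sensors of Section III, and attach $k$ leaves without sensors to agent $d+3$. The separation is $d$, and $N=d+3+k$.

**Theorem 6.** Let $m=2d+5$ and $k\ge m^2$. This tree has $C^\star\ge(k/m^2)^{1/m}$.

*Proof.* Let $\|A\|^m\le k/m^2$ and $r=\lfloor k/m\rfloor+1$. Let $\varphi$ be the Taylor polynomial of degree $m$ of $(1-t)^{1/r}$. Its nonconstant coefficients have modulus at most $1/r$. For $|t|\le1$ we therefore have $|\varphi(a_2t)-1|\le k/(mr)<1$. Thus
$$\varphi(a_2t)^r=1-a_2t+t^{m+1}f(t),\qquad\deg f\le k-1,$$
has no zero in $|t|\le1$.

Apply Lemma 3 with $o=2$, $L=1$, $\psi=1$, and $\mathcal T$ the set of new leaves, for which $2l_j+2=m+1$. For distinct nonzero $\beta_j$, the polynomials $\prod_{i\ne j}(1-\beta_it)$ span those of degree below $k$. We can therefore make (3) equal to
$$(1-a_2t)\prod_j(1-\beta_jt)+t^{m+1}f(t).$$
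For small $\beta_j$, this has no zero in $|t|\le1$. ∎

If $d\to\infty$ and $\ln N/\ln d\to\infty$, these trees have $\ln C^\star\sim\ln(2N)/(2d)$. Even the constant in the exponent of Theorem 1 is therefore sharp.

### B. One cycle with infinite capacity

Put $l=d+2$ and $L=2l+2$. Take a cycle of $L$ agents, and attach a path of $2l+1$ further agents to one of them, $o$. Agent $o$ observes the first coordinate. The two path agents at distances $l$ and $2l+1$ from $o$ observe the second. No other agent has a sensor. The separation is $d$, and $N=4d+11$.

**Theorem 7.** This network has $C^\star=\infty$, although $C$ and $C^\star_{\rm rev}$ tend to $1$ as $d\to\infty$.

*Proof.* Let the parent map run around the cycle, and along the path toward $o$. Let $\mathcal T$ consist of the two sensors on the path, with $\beta_j=0$. Then (3) is
$$(1-a_1^Lt^L)(1-a_2^Lt^L)+c\,t^L+c'\,t^{2L}.$$
For $c=a_1^L+a_2^L$ and $c'=-(a_1a_2)^L$ it equals $1$, so Lemma 3 applies whatever the size of $A$. The two limits follow from Theorem 1, since both capacities are at least $1$. ∎

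## IX. Conclusions

With reversible weights and separation $d\ge1$, the estimator of [1] has a finite true capacity, at most $(2N)^{1/(2d)}$. For two-dimensional states, a return channel raises the guaranteed margin of instability from $O(d^{-2})$ to order $1/d$. On the line this order is optimal, and for $A=aI$ the cost is an MSE exponential in $(a-1)/(C-1)$.

We have not determined the constant in $C^\star-1=\Theta(1/N)$ on the line, which lies asymptotically between $1/2$ and $5$. Nor have we extended the design of Section V to $n>2$, or characterized the networks on which non-reversible weights give infinite capacity.
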